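# Adaptive Disturbance Observer-based Integral-Terminal Sliding Mode Control with Sharp Ultimate Bounds for Unknown Disturbance Rate and Known Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study treats a chain of integrators with a matched disturbance whose rate is bounded by an unknown constant $k$. The measurement noise is continuous with known amplitude, and the error it causes in cancelling the nominal dynamics has a known bound. One parameter $\varepsilon>0$ covers both, and it is arbitrary when measurements are exact. We construct a window-based adaptive disturbance observer and a continuous full-order integral-terminal sliding mode controller. For every $k$ above a freely chosen floor, the adaptive gain never exceeds $k$, and the estimation error has ultimate bound $C_*\sqrt{k\varepsilon}$, where $C_*=2.3607\ldots$. The sliding variable has ultimate bound $(3+\gamma)\varepsilon$ for any chosen $\gamma>0$. Both constants are sharp for the pure chain with noise amplitude $\varepsilon$. No deterministic causal controller guarantees a constant below $C_*$ for all large $k$, and none whose corrective input stays bounded under bounded disturbances guarantees a constant below $3$.

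## I. Introduction

Sliding mode control rejects matched disturbances by confining the motion to a manifold on which they have no effect [1]. Integral manifolds remove the reaching phase, and full-order terminal manifolds give finite-time nominal dynamics [2]. The gains of these designs are computed from a bound on the disturbance or on its rate, and they must be adapted when that bound is unavailable.

Koley and Roy [3] combine such a manifold with an adaptive disturbance observer, assuming only $|\dot d|\le k$ with $k$ unknown. Their main theorem gives global uniform ultimate boundedness of the sliding variable $s$, the estimation error $\tilde d$ and the gain error. The radius they obtain exceeds $\sqrt2\,k$ for every tuning. Their observer also needs the sign of $\tilde d$, which is recovered by differentiating an exact measurement.

Other adaptive laws increase the gain until sliding occurs [4], use the equivalent control [5], or let the gain rise and fall [6]. Barrier-function controllers [7], [8] confine the sliding variable to a band independent of $k$. These guarantees are stated for exact measurements. Noise changes the problem, because fast noise can imitate a disturbance of arbitrarily large rate (Remark 3).

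The sharp results under noise come from differentiation theory [9]–[11] and assume that $k$ is known. Seeber and Haimovich [10] show that the optimal error is $2\sqrt{k\varepsilon}$ if the noise amplitude $\varepsilon$ is known, and $2\sqrt{2k\varepsilon}$ if it is not. Higher orders are treated in [11]. For known noise level and unknown smoothness, Lepski's principle [12] gives order-optimal step sizes [13], and adaptive windowing [14] is a related causal method. To our knowledge, the optimal ultimate bounds for unknown $k$ have not been determined. Under the assumptions of Section II, our contributions are the following.

- We give a continuous controller for the plant of [3] that tolerates noise, does not use the sign of $\tilde d$, and has adaptive gain at most $k$ (for $k$ above a chosen floor). Its ultimate bounds are $C_*\sqrt{k\varepsilon}$ for $\tilde d$ and $(3+\gamma)\varepsilon$ for $s$.
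- We prove matching lower bounds for pure chains of every order. The constant $C_*$ is optimal among all deterministic causal controllers, and $3$ is the infimum among those with bounded corrective input.
- We show that memory is necessary for $C_*$. If the bound must hold in terms of the eventual disturbance rate, the best constant is $2\sqrt2$.

We write $a_+=\max\{a,0\}$, $\operatorname{sgn}0=0$ and $D_\tau\omega(t)=(\omega(t)-\omega(t-\tau))/\tau$. Upper limits are taken as $t\to\infty$, and bounds on derivatives hold almost everywhere.

## II. Problem Formulation

Consider the system
$$
\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=f_n(x,t)+b(x,t)u+d(x,t),\qquad y=x+\eta. \tag{1}
$$
The functions $f_n$, $b$, $d$ are continuous, $f_n$ and $b$ are known, and $b$ does not vanish. The term $d$ collects the parametric and external uncertainty. Only $y$ is measured.

**Assumption 1.** Along every solution, $d(t):=d(x(t),t)$ is Lipschitz with a constant $k$ that is unknown to the designer.

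**Assumption 2.** The noise is continuous and $|\eta_i|\le\varepsilon_0$ for a known $\varepsilon_0\ge0$. It may vary arbitrarily fast.

**Assumption 3.** Along every solution, the cancellation error
$$\delta=f_n(x,t)-f_n(y,t)+(b(x,t)-b(y,t))u$$
satisfies $|\delta|\le\delta_0$ for a known $\delta_0\ge0$.

The setting of [3] is the case $\varepsilon_0=\delta_0=0$. With noise, Assumption 3 holds, for example, if $b$ depends only on $t$ and $f_n$ has a known global Lipschitz constant in $x$.

**Definition 1.** A number $B$ is an *ultimate bound* of a signal $a$ if $\limsup|a(t)|\le B$.

We use the manifold of [3], driven by the measurement:
$$
s=x_n-z,\qquad \dot z=\phi(y):=-\sum_{i=1}^n c_i|y_i|^{\alpha_i}\operatorname{sgn}y_i,\qquad z(0)=y_n(0). \tag{2}
$$
Here $1/\alpha_i=1+(n+1-i)(1/\alpha-1)$ with $\alpha\in(0,1)$. The constants are chosen so that the nominal chain with $\dot x_n=\phi(x)$ is asymptotically stable. This holds if $p^n+c_np^{n-1}+\dots+c_1$ is Hurwitz and $\alpha$ is close enough to $1$ [15]. The measured sliding variable is $\hat s=y_n-z=s+\eta_n$.

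The aim is to find a continuous input and an estimate $\hat d$ for which $s$ and $\tilde d=d-\hat d$ have the smallest possible ultimate bounds.

## III. Continuous Adaptive SMC with Sharp Ultimate Bounds

We first define $C_*$. For $0\le r\le1$, let
$$
\Phi(r)=\sqrt{8(1+r)},\qquad \Psi(r)=2\sqrt{1-r^2}+2\sqrt{2r(2-r)} .
$$
As functions of $\varrho=\sqrt r$, the ratio $\Phi/(1+\varrho)$ decreases on $[0,1]$, while $\Psi/(1+\varrho)$ increases on $[0,1/4]$, where $\Psi\le3<d\Psi/d\varrho$. Also $\Psi(0)<\Phi(0)$ and $\Psi(1/16)>\Phi(1/16)$. Thus $\Phi=\Psi$ at exactly one point $r_*=0.05251\ldots$ of $(0,1/16)$. Put
$$
C_*=\frac{\Phi(r_*)}{1+\sqrt{r_*}}=2.3607\ldots
$$
The same monotonicity gives
$$
\Phi(r)\le C_*(1+\sqrt r)\ \text{ on }[r_*,1],\qquad \Psi(r)\le C_*(1+\sqrt r)\ \text{ on }[0,r_*]. \tag{3}
$$

Choose $\varepsilon>0$, $k_0>0$ and $\lambda\ge1$ with
$$
\varepsilon\ge\varepsilon_0+\tfrac12\delta_0T,\qquad T:=4\sqrt{\varepsilon/k_0}. \tag{4}
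$$
If $\delta_0=0$, this only asks that $\varepsilon\ge\varepsilon_0$. Otherwise, any $\varepsilon>\varepsilon_0$ is allowed for large $k_0$. A Lipschitz constant may always be increased, so we take $k\ge k_0$.

With $\theta_0=\lambda^{-1}\sqrt{\varepsilon/k_0}$, the control is
$$
\begin{aligned}
u&=b(y,t)^{-1}\big(-f_n(y,t)+\phi(y)+v\big),\\
\dot v&=-\hat s/\theta^2-2(v+\hat d)/\theta, & v(0)&=0,\\
8\theta_0\dot\theta&=\lambda^{-1}\sqrt{\varepsilon/\hat k}-\theta, & \theta(0)&=\theta_0 .
\end{aligned} \tag{5}
$$
We call $v$ the *corrective input*.

The adaptation law and the observer use the measured signal $\omega(t)=\hat s(t)-\int_0^tv$. For $t_1<t_2<t_3$, its deviation from a chord is
$$
I(t_1,t_2,t_3)=\omega(t_2)-\frac{(t_3-t_2)\omega(t_1)+(t_2-t_1)\omega(t_3)}{t_3-t_1}.
$$
The gain $\hat k(t)$ is the least number $L\ge k_0$ such that
$$
|I(t_1,t_2,t_3)|\le2\varepsilon+\tfrac12L(t_2-t_1)(t_3-t_2) \tag{6}
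$$
for all triples in $[0,t]$ with $t_3-t_1\le T$.

For two candidate bounds $L,L'$, put $m=\min\{L,L'\}$, $r=m/\max\{L,L'\}$ and
$$
\tau=\begin{cases}\sqrt{8\varepsilon/(L+L')},&r\ge r_*,\\ \sqrt{2\varepsilon(2-r)/m},&r<r_*,\end{cases}
\qquad
\beta=C_*\sqrt{m\varepsilon}-\frac{2\varepsilon}{\tau}-\frac{m\tau}{2}.
$$
Both are symmetric in $(L,L')$, and $\tau\le2\sqrt{\varepsilon/m}$. Let $\mathcal L=[\hat k(t),256\,\hat k(t)]$. The observer is $\hat d=0$ on $[0,T)$ and, for $t\ge T$,
$$
\hat d(t)=\sup_{L'\in\mathcal L}\ \inf_{L\in\mathcal L}Q(L,L'),\qquad Q(L,L')=D_\tau\omega(t)+\beta\operatorname{sgn}(L'-L). \tag{7}
$$

**Theorem 1.** *Let Assumptions 1–3 and (4) hold, with $k\ge k_0$. The closed loop (1), (2), (5)–(7) has solutions from every initial state. Every maximal solution is defined on $[0,\infty)$ and has the following properties.*

*(i) The input $u$ is continuous, $v$ is Lipschitz, $v+d$ is bounded, and $k_0\le\hat k\le k$. Moreover,*
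$$
|\tilde d(t)|\le8\sqrt{k\varepsilon}\quad(t\ge T),\qquad
|s(t)|\le88\,\frac{k\varepsilon}{k_0}+10\,\theta_0|d(0)|\,e^{-(t-T)_+/(4\theta_0)}\quad(t\ge0).
$$

*(ii) For $t\ge T$,*
$$
|\tilde d(t)|\le C_*\sqrt{k\varepsilon}+\rho(t),
$$
*where $\rho\ge0$, $\rho(t)\to0$ and $\int_0^\infty\rho\le4k\varepsilon/k_0$. Hence $\limsup|\tilde d|\le C_*\sqrt{k\varepsilon}$.*

*(iii) $\limsup|s|\le(3+60/\lambda)\,\varepsilon$ and $\limsup|\dot v|\le100\lambda^2k$.*

*(iv) There is a constant $\Gamma$, depending only on $\phi$, such that*
$$\limsup\max_i|x_i|^{\alpha_i}\le\Gamma\max\{\varepsilon^{\alpha_n},\varepsilon_0^{\alpha_1},\dots,\varepsilon_0^{\alpha_n}\}.$$

*Proof.* **Step 1: The gain.** The control gives
$$
\dot s=v+d+\delta,\qquad \omega=s(0)+\int_0^t(d+\delta)+\eta_n. \tag{8}
$$
On an interval of length at most $T$, the integral of $\delta$ stays within $\delta_0T/2$ of its midpoint value. By (4), on each such interval $\omega$ is therefore within $\varepsilon$ of a primitive $g$ of $d$, and $|\ddot g|\le k$.

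The error formula for linear interpolation shows that $L=k$ satisfies (6). Hence $\hat k$ is nondecreasing with values in $[k_0,k]$. Taylor's formula gives
$$
|D_\tau\omega-d|\le\frac{2\varepsilon}{\tau}+\frac{k\tau}2,\qquad0<\tau\le T\le t. \tag{9}
$$

**Step 2: A uniform estimate for the observer.** Fix $t\ge T$. For any $L_0\in\mathcal L$,
$$\inf_LQ(L,L_0)\le\hat d\le\sup_LQ(L_0,L).$$
Thus, for every real $a$,
$$
|\hat d-a|\le\sup_{L\in\mathcal L}\big\{|D_\tau\omega-a|+\beta\operatorname{sgn}(L-L_0)\big\}, \tag{10}
$$
where $\tau$ and $\beta$ belong to the pair $(L,L_0)$.

Let $\tau_0=2\sqrt{\varepsilon/\hat k(t)}$. Since $I(t-\tau_0,t-\sigma,t)=\sigma(D_{\tau_0}\omega-D_\sigma\omega)$, inequality (6) gives
$$
|D_\sigma\omega-D_{\tau_0}\omega|\le\frac{2\varepsilon}\sigma+\sqrt{\hat k\varepsilon},\qquad0<\sigma\le\tau_0 .
$$
Use this in (10) with $L_0=\hat k$ and $a=D_{\tau_0}\omega$. The braces vanish for $L=\hat k$. For $L>\hat k$, the term $2\varepsilon/\tau$ cancels against $\beta$. Therefore
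$$
|\hat d-D_{\tau_0}\omega|\le(C_*+1)\sqrt{\hat k\varepsilon}, \tag{11}
$$
and consequently
$$
|\hat d-D_\sigma\omega|\le\frac{2\varepsilon}{\sigma}+5\sqrt{\hat k\varepsilon},\qquad0<\sigma\le\tau_0. \tag{12}
$$
Adding (9) and (12) for the step $2\sqrt{\varepsilon/k}$ gives $|\tilde d|\le8\sqrt{k\varepsilon}$.

**Step 3: Uniform boundedness.** By (5), $\lambda^{-1}\sqrt{\varepsilon/k}\le\theta\le\theta_0$ and $|\dot\theta|\le1/8$. With $\zeta=-\theta(v+d)$,
$$
\theta\dot s=-\zeta+\theta\delta,\qquad\theta\dot\zeta=s-2\zeta+\dot\theta\zeta+\nu,\qquad\nu=\eta_n-2\theta\tilde d-\theta^2\dot d .
$$
Consider the Lyapunov function $V=(s^2-s\zeta+\zeta^2)^{1/2}$. Then
$$
\theta\frac{d}{dt}V^2=-(s^2-2s\zeta+3\zeta^2)+(2\zeta-s)(\dot\theta\zeta+\nu)+(2s-\zeta)\theta\delta .
$$
The first quadratic form is at least $\frac45V^2$. Also $|2\zeta-s|,|2s-\zeta|\le2V$ and $|s|,|\zeta|\le2V/\sqrt3$. Wherever $V>0$, it follows that
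$$
\theta\dot V\le-\tfrac14V+|\nu|+\theta|\delta| .
$$

We have $|\tilde d|\le8k\sqrt{\varepsilon/k_0}$ for $t\ge T$ and $|\tilde d|\le|d(0)|+kT$ for $t<T$. Also $\theta|\delta|\le\varepsilon$ by (4). Hence $|\nu|+\theta|\delta|\le19k\varepsilon/k_0$, with an additional term $2\theta_0|d(0)|$ on $[0,T)$. Since $V(0)\le\varepsilon+\theta_0|d(0)|$, comparison yields
$$
V(t)\le76\,k\varepsilon/k_0+8\theta_0|d(0)|e^{-(t-T)_+/(4\theta_0)} .
$$
This proves the bound on $s$ and the boundedness of $v+d$ and $\dot v$.

For existence, note that on a compact time interval $|I|\le\varepsilon$ whenever one gap of the triple is small enough, by uniform continuity of $\omega$. Only triples with gaps bounded away from zero therefore affect $\hat k$, even after a small uniform perturbation of $\omega$. So $\hat k$ is continuous in $(t,\omega)$. The same holds for $\hat d$ when $t\ge T$, since the functions $Q$, indexed by $(L/\hat k,L'/\hat k)$, are equicontinuous. Peano's theorem for functional differential equations gives local solutions.

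The vector $\xi=(x_1,\dots,x_{n-1},z)=x-se_n$, where $e_n$ is the last unit vector, obeys
$$
\dot\xi_i=(\xi+se_n)_{i+1}\quad(i<n),\qquad\dot\xi_n=\phi(\xi+se_n+\eta). \tag{13}
$$
This system has at most linear growth, and $s$ and $\eta$ are bounded. All states and their derivatives are thus bounded on bounded intervals, so solutions extend to $[0,\infty)$. This proves (i).

**Step 4: An estimate that uses later data.** When $k$ is much larger than $\hat k$, near equality in (9) would soon force $\hat k$ to increase. To quantify this, define
$$
\rho(t)=\big(\hat k(t+T)-\hat k(t)\big)\sqrt{\varepsilon/k_0}.
$$
By Step 1, $\rho\to0$ and $\int_0^\infty\rho\le Tk\sqrt{\varepsilon/k_0}=4k\varepsilon/k_0$.

Suppose $t\ge T$, $\hat k(t)\le m\le k/16$ and $\sqrt{\varepsilon/m}\le\tau\le2\sqrt{\varepsilon/m}$. Put $r=m/k$ and $\mu=2\sqrt{k\varepsilon(1-r^2)}$. We claim that
$$
|D_\tau\omega-d|\le\mu+\frac{2\varepsilon(1-r)}{\tau}+\frac{m\tau}{2}+\rho(t). \tag{14}
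$$
Let $a_\pm=\mu/(k\pm m)$, so that $a_+<a_-<4\sqrt{\varepsilon/k}\le\tau\le T/2$. Set
$$
A=\frac{\tau+a_+}{\tau(a_-+a_+)},\qquad p=Aa_-\in(0,1).
$$
Then $(1-p)/a_+=A-1/\tau$. Consider the two-sided quotient
$$
\begin{aligned}
P&=p\,\frac{\omega(t)-\omega(t-a_-)}{a_-}+(1-p)\frac{\omega(t+a_+)-\omega(t)}{a_+}\\
&=-A\,\omega(t-a_-)+\frac{\omega(t)}\tau+\Big(A-\frac1\tau\Big)\omega(t+a_+).
\end{aligned}
$$
The absolute values of its three coefficients sum to $2A$. Step 1 and Taylor's formula give
$$
|P-d(t)|\le2\varepsilon A+\tfrac k2\big(pa_-+(1-p)a_+\big).
$$

The value $\omega(t)$ cancels in $P-D_\tau\omega$, and direct calculation gives
$$
\begin{gathered}
P-D_\tau\omega=-A\,I(t-\tau,t-a_-,t+a_+),\\
A(\tau-a_-)(a_-+a_+)=\frac{(\tau+a_+)(\tau-a_-)}{\tau}=\tau-pa_-+(1-p)a_+\le\tau .
\end{gathered}
$$
This triple satisfies (6) with $L=\hat k(t+T)\le m+\hat k(t+T)-\hat k(t)$. Therefore
$$
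|P-D_\tau\omega|\le2\varepsilon A+\tfrac m2\big(\tau-pa_-+(1-p)a_+\big)+\rho(t).
$$
Since $a_\pm(k\pm m)=\mu$, the two bounds add up to $4\varepsilon A+\mu/2+m\tau/2+\rho(t)$. Finally, $a_-+a_+=8\varepsilon/\mu$ and $a_+/(a_-+a_+)=(1-r)/2$, so $4\varepsilon A=\mu/2+2\varepsilon(1-r)/\tau$. This proves (14).

**Step 5: Proof of (ii).** First suppose $k\in\mathcal L$. Apply (10) with $L_0=k$ and $a=d(t)$, and denote the expression in braces by $B(L)$.

- If $L>k$, then (9) and the definition of $\beta$ give $B(L)\le C_*\sqrt{k\varepsilon}$.
- If $L=k$, then (9) gives $B(L)\le2\sqrt{k\varepsilon}$.
- If $r=L/k\in[r_*,1)$, then (9) gives
$$B(L)\le\frac{4\varepsilon}{\tau}+\frac{(k+L)\tau}{2}-C_*\sqrt{L\varepsilon}=\big(\Phi(r)-C_*\sqrt r\big)\sqrt{k\varepsilon}.$$
- If $r=L/k<r_*$, then (14) with $m=L$ gives
$$B(L)\le\mu+\frac{2\varepsilon(2-r)}{\tau}+L\tau-C_*\sqrt{L\varepsilon}+\rho=\big(\Psi(r)-C_*\sqrt r\big)\sqrt{k\varepsilon}+\rho.$$

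By (3), $B(L)\le C_*\sqrt{k\varepsilon}+\rho$ in all four cases.

Now suppose $k>256\hat k$. Add (11) to (14) with $m=\hat k$ and $\tau=\tau_0$. Since $C_*>7/3$,
$$
|\tilde d|\le2\sqrt{k\varepsilon}+(C_*+3)\sqrt{\hat k\varepsilon}+\rho\le\Big(2+\frac{C_*+3}{16}\Big)\sqrt{k\varepsilon}+\rho\le C_*\sqrt{k\varepsilon}+\rho .
$$

**Step 6: Proof of (iii).** Let $K=\lim\hat k$, $\bar\tau=2\sqrt{\varepsilon/K}$ and $\bar\theta=\lim\theta=\lambda^{-1}\sqrt{\varepsilon/K}$. The limit $K$ can be far below $k$, so we compare $\omega$ with a curve whose curvature is of order $K$:
$$
h(t)=\int_{-\bar\tau}^{\bar\tau}\frac{\bar\tau-|\sigma|}{\bar\tau^2}\,\omega(t+\sigma)\,d\sigma,\qquad e=\omega-h .
$$
We have $\ddot h=-2I(t-\bar\tau,t,t+\bar\tau)/\bar\tau^2$. Applying (6) with $L=K$ to symmetric triples gives
$$
|\ddot h|\le2K,\qquad|e|\le2\varepsilon+K\bar\tau^2/12=\tfrac73\varepsilon .
$$
Take $t\ge2T$. For $0<\sigma\le\bar\tau$ we have $|D_\sigma h-\dot h|\le2\sqrt{K\varepsilon}$. Hence (12), used with $\sigma=\bar\tau$, yields
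$$
|\hat d-\dot h|\le|\hat d-D_{\bar\tau}\omega|+|D_{\bar\tau}e|+|D_{\bar\tau}h-\dot h|\le\big(6+\tfrac73+2\big)\sqrt{K\varepsilon}\le11\sqrt{K\varepsilon}.
$$
Using (12) again, now for any $\sigma\le\bar\tau$, we get
$$
|e(t)-e(t-\sigma)|=\sigma|D_\sigma\omega-D_\sigma h|\le2\varepsilon+18\sigma\sqrt{K\varepsilon}. \tag{15}
$$
For $\sigma>\bar\tau$, the same bound follows from $|e|\le\frac73\varepsilon$.

Put $W=-\int_0^tv-h$, so that $\hat s=e-W$. Since $\hat s$ and $v+\hat d$ are bounded, replacing $\theta$ by $\bar\theta$ in the equation for $\dot v$ causes an error $o(1)$. Thus
$$
\bar\theta^2\ddot W+2\bar\theta\dot W+W=e+R+o(1),\qquad R=2\bar\theta(\hat d-\dot h)-\bar\theta^2\ddot h, \tag{16}
$$
with $|R|\le24\varepsilon/\lambda$. The impulse response $F(\sigma)=\sigma\bar\theta^{-2}\exp(-\sigma/\bar\theta)$ is a probability density with mean $2\bar\theta$. Hence
$$
\hat s(t)=\int_0^{t-2T}F(\sigma)\big[e(t)-e(t-\sigma)-R(t-\sigma)\big]d\sigma+o(1),
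$$
and (15) gives
$$
\limsup|\hat s|\le2\varepsilon+36\varepsilon/\lambda+24\varepsilon/\lambda=(2+60/\lambda)\varepsilon . \tag{17}
$$
Adding $|\eta_n|\le\varepsilon$ proves the bound on $s$.

Also $|e+R|\le27\varepsilon$ and $\bar\theta\int_0^\infty|F'|=2\exp(-1)<3/4$. Equation (16) then gives $\limsup\bar\theta^2|\ddot W|\le3.5\cdot27\varepsilon$. Therefore $\limsup|\dot v|\le95\lambda^2K+2K\le100\lambda^2k$.

**Step 7: Proof of (iv).** We use the standard homogeneity argument for input-to-state stability [17]. Give $\xi_i$ and $\eta_i$ the weight $1/\alpha_i$, and give $s$ the weight $1/\alpha_n$. The field (13) is then jointly homogeneous in $(\xi,s,\eta)$. Write $\|\xi\|_\alpha=\max_i|\xi_i|^{\alpha_i}$, and similarly for $(s,\eta)$.

An asymptotically stable continuous homogeneous field has a positive definite homogeneous $C^1$ Lyapunov function with negative definite derivative [16]. Take one for $s=0$, $\eta=0$. By compactness, for some $c>0$ its derivative along (13) is at most $-c$ whenever $\|\xi\|_\alpha=1$ and $\|(s,\eta)\|_\alpha\le c$. By scaling, it has a negative definite upper bound wherever $\|(s,\eta)\|_\alpha\le c\|\xi\|_\alpha$.

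It follows that $\limsup\|\xi\|_\alpha\le c'\limsup\|(s,\eta)\|_\alpha$, with $c'$ depending only on $\phi$. Since $x=\xi+se_n$ and $\limsup|s|\le63\varepsilon$, (iv) follows. ∎

**Remark 1.** Seeber and Haimovich [10] use the chord test (6) to estimate the noise level from a known $k$. Here it is solved for $k$. The comparison of quotients with different steps follows the idea of [12], [13], and (7) is a form of the fact that pairwise intersecting intervals have a common point. The estimate that lowers the constant from $2\sqrt2$ to $C_*$ is (14). It uses later data only in the analysis, and the observer itself is causal.

**Remark 2.** Unlike the differential equations of [3], our observer stores $\omega$ on $[t-T,t]$, and its gain is monotone. Restricting (6) to triples in $[t-T,t]$ gives a gain that can decrease. Steps 1–3 still prove (i) for that variant, but Theorem 3(c) below shows that the constant $C_*$ needs memory. The auxiliary constants $8$, $10$, $60$, $88$ and $100$ are not optimized.

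## IV. Illustrative Example

Take the third-order chain of [3], with $f_n=0$, $b=1$ and $d=\sin2\pi t$, so that $k=2\pi$. With the gains used there, the noise-free error dynamics are
$$
\dot s=-5s+\tilde d,\qquad\dot{\tilde d}=\dot d-5\tilde d-\hat k\operatorname{sgn}\tilde d-s,\qquad\dot{\hat k}=-5\hat k+2|s| .
$$
The radius guaranteed in [3] exceeds $\sqrt5\,k>14$. Growth with $k$ does occur in this loop: for $d=kt$ it has an equilibrium with $s=k/26.4$ and $\tilde d=5s$.

In Theorem 1, choose $\varepsilon=10^{-4}$, $k_0=1$ and $\lambda=10$, so that $T=0.04$. For the sinusoid and every continuous noise of amplitude at most $10^{-4}$,
$$
\hat k\le2\pi,\qquad\limsup|\tilde d|\le0.06,\qquad\limsup|s|\le9\cdot10^{-4}.
$$
With the same tuning, the last bound holds for every Lipschitz disturbance, including ramps of any slope.

## V. Performance Comparison

We first recall the benchmark for known $k$.

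**Theorem 2** ([10], Proposition 3.1 and Theorem 4.1). *Let $k,\varepsilon>0$. Suppose $\dot g$ is estimated causally from $g+\eta$, where $|\ddot g|\le k$ and $|\eta|\le\varepsilon$. The worst-case error from any given time onward is at least $2\sqrt{k\varepsilon}$. The quotient $D_\tau$ with $\tau=2\sqrt{\varepsilon/k}$ attains this value from time $\tau$ onward.*

In this section the plant is the pure chain, $f_n=0$ and $b=1$, of any order $n$, with $\varepsilon_0=\varepsilon>0$. A designer who knows $k$ can use this quotient as $\hat d$ and fix $\theta=\lambda^{-1}\sqrt{\varepsilon/k}$ in (5). Then
$$\theta^2\ddot s+2\theta\dot s+s=-\eta_n+2\theta\tilde d+\theta^2\dot d,$$
so $\limsup|s|\le(1+5/\lambda)\varepsilon$. We show that, without $k$, the constants $2$ and $1$ must rise to $C_*$ and $3$.

Consider any controller that produces an input $u$, an estimate $\hat d$ and an absolutely continuous signal $z$, possibly zero. Put $s=x_n-z$ and $v=u-\dot z$. Let the *record* $Y$ be $y$ minus the response of the undisturbed chain to $u$ from rest. We call the controller *causal* if $z(0)$, and the values of $v$ and $\hat d$ on $[0,t]$, are determined by $Y$ on $[0,t]$. This includes every deterministic nonanticipating feedback with a well-posed closed loop. It also includes the controller of Theorem 1, for which $\omega=Y_n-Y_n(0)$.

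**Theorem 3.** *Fix a causal controller for the pure chain. In each statement below, the disturbance is bounded and Lipschitz, and the noise satisfies Assumption 2.*

*(a) For every sufficiently large $m$, there are $k\in\{m,m/r_*\}$, a disturbance with $|\dot d|\le k$, and a noise such that*
$$\limsup|\tilde d|\ge C_*\sqrt{k\varepsilon}.$$

*(b) Suppose $v$ is bounded for each such disturbance and noise, not necessarily uniformly. Then for every $\gamma>0$ there are a disturbance and a noise such that*
$$\limsup|s|\ge(3-\gamma)\varepsilon.$$

*(c) For every $C<2\sqrt2$, there are arbitrarily large $k$, a disturbance with $|\dot d(t)|\le k$ for all large $t$, and a noise such that $\limsup|\tilde d|>C\sqrt{k\varepsilon}$.*

*Proof.* **Construction of records.** Take $x(0)=0$. Let $G$ be the $n$-fold integral of $d$, and put $g=G^{(n-1)}$, so that $Y_i=G^{(i-1)}+\eta_i$. We always choose $Y_i=0$ for $i<n$, and we build a continuous $Y_n$ from successive *trials*. A curve $g$ *explains* a trial if it starts and ends with $g=\dot g=0$ and satisfies $|g-Y_n|\le\varepsilon$.

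All trials below have duration $O(\sqrt{\varepsilon/m})$, and their explanations have amplitude $O(\varepsilon)$, as $m\to\infty$. So $G,\dots,G^{(n-2)}$ are $O(m^{-1/2})$ during a trial.

After each trial we insert a pause of length one with $Y=0$. During it, $G$ is the Hermite polynomial that returns $(G,\dots,G^{(n)})$ to zero. Then $G,\dots,G^{(n+1)}$ are $O(m^{-1/2})$ in the pause. For large $m$, all noise constraints therefore hold, and $|\dot d|\le m$ in the pauses. The record does not depend on the explanation chosen, and explanations may be chosen independently in different trials.

**(a)** Put $r=r_*$ and $L=m/r$. Measure amplitude in units of $\varepsilon$ and local time in units of $\sqrt{\varepsilon/L}$. Let $\tau=\sqrt{2(2-r)/r}$ and $\sigma=\sqrt{8/(1+r)}<\tau$. On $[-\tau,0]$ define
$$
H=-2+r(t+\tau)^2,\qquad U=-2+\tfrac{1+r}2(t+\sigma)_+^2,
$$
$$
g_1=-H/2,\qquad g_2=H/2,\qquad g_3=U-H/2 .
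$$
Then $|\ddot g_1|,|\ddot g_2|\le r$ and $|\ddot g_3|\le1$. The differences $g_2-g_1=H$ and $g_3-g_1=U$ lie in $[-2,2]$.

Consider $E=g_3-g_2=U-H$. The equation $\Phi(r)=\Psi(r)$ says exactly that $\dot E(0)=\mu:=2\sqrt{1-r^2}$. Hence, on $[-\sigma,0]$,
$$
E=2r+\mu t+\tfrac{1-r}2t^2\ge2r-\frac{\mu^2}{2(1-r)}=-2 .
$$
On $[-\tau,-\sigma]$, the function $E=-2-H$ decreases from $0$ to $E(-\sigma)\ge-2$. By convexity, $E\le2r$ on $[-\sigma,0]$. Thus the three curves are pairwise within $2$.

Before time $-\tau$, extend them by $(\psi,-\psi,-\psi)$, where $\psi$ rises from rest at $0$ to rest at $1$ with $|\ddot\psi|\le r$. For $t\le0$, let $Y_n$ be the midpoint of the largest and smallest of the three curves.

For $t\ge0$, bring $g_1$ to rest at zero with $|\ddot g_1|\le r$. On $[0,\mu/(1+r)]$, take $\ddot g_2=r$ and $\ddot g_3=-1$. Then $E$ increases and comes to rest at
$$2r+\frac{\mu^2}{2(1+r)}=2.$$
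Afterwards, bring $g_2$ to rest at zero with $|\ddot g_2|\le r$, and bring $E$ monotonically to rest at zero with $|\ddot E|\le1-r$. This keeps $|\ddot g_3|\le1$ and $|g_3-g_2|\le2$.

The record thus has two continuous continuations that end at zero. Type A is explained by $g_1$, and type B is explained by both $g_2$ and $g_3$. Each is obtained by projecting $Y_n(0)(1-t)_+$ onto the interval of permitted values. In the original units,
$$
\dot g_3(0)-\dot g_1(0)=\Phi(r_*)\sqrt{L\varepsilon}=C_*\sqrt{m\varepsilon}+C_*\sqrt{L\varepsilon}.
$$
In each trial, read $\hat d$ at local time $0$. If $|\hat d-\dot g_1(0)|\ge C_*\sqrt{m\varepsilon}$, continue with type A. Otherwise $|\hat d-\dot g_3(0)|\ge C_*\sqrt{L\varepsilon}$, and we continue with type B. This defines one infinite record.

If type A occurs infinitely often, explain the A trials by $g_1$ and the B trials by $g_2$. The claim then holds with $k=m$. Otherwise use $g_1$ and $g_3$, and the claim holds with $k=L$.

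**(b)** We have $s=g-w$, where $w=z(0)-\int_0^tv$ depends causally on the record. Fix a large $m$. Let $\psi$ rise from $0$ to $\varepsilon$, equal $\varepsilon$ for $|t|\le\sqrt{\varepsilon/m}$, and fall back to $0$, with $|\ddot\psi|\le m$. Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$.

For $0<\ell\le\sqrt{\varepsilon/m}$, the trial $Y_n=\pm2\varepsilon\chi(t/\ell)$ has the two explanations
$$
g=\pm\psi\qquad\text{and}\qquad g=\pm3\varepsilon\chi(t/\ell).
$$
Its record vanishes until local time $-\ell$, so we may choose the sign opposite to that of $w(-\ell)$ (either sign if this is zero). Halve $\ell$ after each trial in which $|w(0)-w(-\ell)|>\gamma\varepsilon$, and otherwise keep it.

If $\ell$ were halved infinitely often, $v=-\dot w$ would be unbounded. This contradicts the hypothesis, because the first explanation gives a bounded $m$-Lipschitz disturbance. So $\ell$ is eventually constant, and the second explanation also gives a bounded Lipschitz disturbance. For that disturbance, $|s|\ge(3-\gamma)\varepsilon$ at local time $0$ of every late trial.

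**(c)** Choose $r\in(0,1)$ with $C':=\sqrt8/(1+\sqrt r)>C$. Put $L=m/r$ and normalize as in (a). After initial ramps $\pm\psi$ as in (a), take
$$g_1=1,\qquad g_3=-1+\tfrac12(t+\sqrt8)^2\qquad\text{on }[-\sqrt8,0].$$
These curves are within $2$ of each other, and we let $Y_n$ be their midpoint for $t\le0$. Then return both to rest at zero with $|\ddot g_1|\le r$ and $|\ddot g_3|\le1$. The type A continuation of the record follows $g_1$, and type B follows $g_3$.

The slopes at $0$ differ by $C'(\sqrt{m\varepsilon}+\sqrt{L\varepsilon})$ in the original units. Choose the type as in (a), with $C'$ in place of $C_*$. If type B occurs infinitely often, take $k=L$. Otherwise $|\dot d|\le m$ eventually, and we take $k=m$. ∎

**Remark 3.** Theorem 1 does not give ideal sliding, which laws such as [4], [5] aim for without noise. Exactness for all $k$ rules out noise guarantees of the present kind. Let $G$ be a sinusoid with $G^{(n-1)}=\varepsilon\sin\nu t$, $\nu\ge1$. The record $Y=(G,\dots,G^{(n-1)})$ arises from $d=\varepsilon\nu\cos\nu t$ without noise, and also from $d=0$ with $\eta=Y$. If $\tilde d\to0$ in the first case, then $\limsup|\tilde d|=\varepsilon\nu$ in the second. If $s\to0$ in the first case, then $\limsup|v|\ge2\varepsilon\nu/\pi$ in the second. Here $\nu$ is arbitrarily large. This argument goes back to [9].

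**Remark 4.** The constant in (c) is attained. In (7), let $L,L'$ range over all rationals in $[k_0,\infty)$, always use $\tau=\sqrt{8\varepsilon/(L+L')}$, and replace $C_*$ by $2\sqrt2$. Since $\Phi(r)\le2\sqrt2(1+\sqrt r)$ on $[0,1]$, the first three cases of Step 5 now cover every $L$. They give $|\tilde d(t)|\le2\sqrt{2k\varepsilon}$ for every rational $k\ge k_0$ that bounds $|\dot d|$ on $[t-T,t]$, and hence for every such real $k$.

The optimal constants in the bound $C\sqrt{k\varepsilon}$ are therefore as follows.

| Information | Optimal $C$ | Source |
|---|---|---|
| $k$ and $\varepsilon$ known | $2$ | [10] |
| $k$ known, $\varepsilon$ unknown | $2\sqrt2$ | [10] |
| $\varepsilon$ known, $k\ge k_0$ unknown | $C_*=2.3607\ldots$ | Theorems 1 and 3(a) |
| $\varepsilon$ known, $k\ge k_0$ unknown and valid only eventually | $2\sqrt2$ | Theorem 3(c), Remark 4 |

## VI. Case Study

Consider the rigid spacecraft of [3], with unit quaternion $(q_0,q_v)$, known inertia $J$ and Lipschitz disturbance torque $d$:
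$$
\dot q_0=-\tfrac12q_v^T\Omega,\qquad\dot q_v=\tfrac12(q_0I_3+q_v^\times)\Omega,\qquad J\dot\Omega=-\Omega^\times J\Omega+u+d .
$$
For $e=\Omega+k_vq_v$ with $k_v>0$, we have
$$
\dot e=N(q,\Omega)+J^{-1}(u+d),\qquad N=-J^{-1}\Omega^\times J\Omega+\tfrac{k_v}{2}(q_0I_3+q_v^\times)\Omega .
$$

**Assumption 4.** The measurement errors of $q$ and $\Omega$ are continuous with known bounds. Unless they vanish, the motion considered keeps $\Omega$ in a known bounded set.

Let $\hat e$ and $\hat N$ be computed from the measurements. Assumption 4 gives known bounds $\varepsilon_0$ and $\delta_0$ on the components of $\hat e-e$ and $N-\hat N$. Apply (2) and (4)–(7) to each component of $e$, with $n=1$ and $\phi(y)=-|y|^{1/2}\operatorname{sgn}y$, using the torque
$$u=J\big(-\hat N+\phi(\hat e)+v\big).$$
Each channel obeys (8) with disturbance $(J^{-1}d)_i$, so the estimates (i)–(iii) of Theorem 1 hold in it.

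Since $\dot z_i=\phi(z_i+\hat s_i)$, we have $\limsup|z_i|\le\limsup|\hat s_i|$. Together with (17) and $e_i=z_i+s_i$, this gives
$$
\limsup\|e\|\le B:=\sqrt3\,(5+120/\lambda)\,\varepsilon .
$$
Moreover, $\dot q_0\ge\frac12\|q_v\|(k_v\|q_v\|-\|e\|)$. For any $B'>B$, the scalar part $q_0$ therefore eventually increases at a rate bounded away from zero whenever $\|q_v\|\ge B'/k_v$. This condition describes an interval of values of $q_0$, which from then on is crossed at most once and in finite time. Hence
$$
\limsup\|q_v\|\le B/k_v,\qquad\limsup\|\Omega\|\le2B .
$$
Under Assumption 4, neither bound depends on the size or the rate of the disturbance torque.
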